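\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{How many cells does Q-learning need? The size of reward-independent symbolic models of smooth controllable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symbolic model of a control system yields an upper and a lower Q-table. This paper determines how many state cells are needed for the two tables to agree within $\eps$ for every bounded reward that is $1$-Lipschitz in the state. The system is assumed to be smooth, to have an invertible Jacobian, and to be controllable in a bounded open set. No stability is assumed. Let $\delta>0$, let precision be required on a sufficiently large compact subset, and let the inputs form a sufficiently fine finite alphabet. Then, for small $\eps$, the least number of cells lies between $\eps^{-D+\delta}$ and $\eps^{-D-\delta}$, where $D=\sum_{i=1}^n\max\{1,\chi_i/\log(1/\gamma)\}$, $\gamma$ is the discount factor, and $\chi_1\geqslant\dots\geqslant\chi_n$ are worst-case Lyapunov exponents. The lower bound holds for cells of any shape. For cubic cells, adaptive or not, the exponent is $n\max\{1,\chi_1/\log(1/\gamma)\}$. The two exponents can differ for linear systems. They coincide for an open and dense set of such systems on the torus, and for the mountain car equations.
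\end{abstract}

\section{Introduction}

Tabular Q-learning can be applied to a continuous state space only after the space has been divided into cells. Alaoui and Saoud \cite{AS} proposed to do this with a symbolic model, which retains every possible successor of a cell. Resolving the nondeterminism optimistically and pessimistically gives two Q-tables, and their difference certifies the quality of the controller. Because rewards are discounted, this difference can be made small even for an unstable system.

The cost of doing so is the subject of this paper. The error estimate of \cite{AS} concerns a uniform grid and iterates a Lipschitz constant $L$ of the dynamics. Its coefficients diverge with the horizon when $\gamma L>1$, which is the usual situation for $\gamma$ close to one. Such an estimate cannot tell whether a large model is forced by the system or by a poor choice of cells. Since a symbolic model is meant to be built once and used for many objectives, the natural quantity is the least number of cells, of any shape, that gives precision $\eps$ for all Lipschitz rewards.

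Theorem~\ref{thm:main} finds the exponent of this number for smooth controllable systems with invertible Jacobian, in the limit of fine input alphabets and large compact operating regions. It is
\begin{equation}\label{eq:D}
D=\sum_{i=1}^n\max\Big\{1,\frac{\chi_i}{\log(1/\gamma)}\Big\}.
\end{equation}
The $\chi_i$ are in general not the Lyapunov exponents of any one trajectory. Each direction of the state space is paired with the inputs that stretch it most.

The proof also shows how to discretize. Controllability forces the directions of slow growth to form smooth invariant fields of subspaces, and optimal cells are elongated along them. A generic controllable system on the torus has no such field. For that system, neither adaptive refinement nor any other choice of cells improves on the exponent of the uniform grid (Theorem~\ref{thm:generic}).

\section{Related works}

Symbolic models were constructed under incremental stability in \cite{PGT} and without it in \cite{ZPMT}. Convergent bounds on optimal values are given in \cite{RR}. Q-learning with two tables appears in \cite{BP} for finite nondeterministic systems and in \cite{AS} for abstractions. These works give sufficient resolutions. So does the H\"older estimate of value functions with exponent $\log(1/\gamma)/\log L$ in \cite{BS}. Variable resolution methods \cite{MM,SBY} and bisimulation metrics \cite{FPP} adapt the cells to one given reward.

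The lower bounds of \cite{CT} concern the worst member of a class of stochastic systems. The closest work on a given system is that of Delimpaltadakis and Gleizer \cite{DG}. They use rate-distortion theory to bound from below the size of abstractions of autonomous systems, for a finite horizon and an average trajectory error, and they show tightness on examples. The present paper treats controlled systems and optimal discounted values, and its two bounds match for every system satisfying the assumptions.

Formula \eqref{eq:D} resembles the data-rate formulas for stabilization \cite{NEMM} and for exponentially accurate estimation \cite{LM}. Separating states by all input words at once is the idea behind the entropy of \cite{GLW}. Lyapunov spectra of control systems are studied in \cite{CK}, and it is classical that an irreducible switched linear system has the same worst-case growth in all directions \cite{Bar}.

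Several tools are borrowed. Regular controls are obtained from Sard's theorem, as is usual in controllability theory \cite{JS}. Approximating worst-case growth by periodic products goes back to \cite{BW}. The cells in Section~\ref{sec:upper} are modelled on the boxes of \cite{NSW}. Bounding volumes through Taylor polynomials and B\'ezout's theorem is Yomdin's idea \cite{Yom}. It is combined here with a barycentric spanner \cite{AK}, so that the bound does not depend on the number of input words.

\section{Preliminaries and problem statement}

\subsection{Notation}
The ambient space $M$ is $\R^n$ or the flat torus $\T^n$, with Euclidean distance $|x-y|$ and outer Lebesgue measure $\vol$. Small subsets of $\T^n$ are identified with subsets of $\R^n$. The discount factor $\gamma\in(0,1)$ is fixed, and
\[
\beta=\log(1/\gamma),\qquad H=1/(1-\gamma).
\]
The letter $C$ denotes positive constants that may change from line to line. They never depend on $\eps$, on the input alphabet, or on the length of a trajectory.

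\subsection{System dynamics}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\Omega,\quad u_k\in U,
\end{equation}
where $U\subset\R^m$ is a compact box and $\Omega\subseteq M$ is nonempty, bounded and open. The case $\Omega=\T^n$ is allowed. For an input word $w$ of length $|w|$, let $f_w(x)$ be the state reached from $x$ and let $f_w'(x)$ be its Jacobian. The prefix of length $k$ is written $w|k$. A trajectory is \emph{in} a set if all its states are.

\begin{assum}\label{as:smooth}
The map $f:M\times U\to M$ is $C^\infty$, and $\partial_xf$ is invertible on $\Omega\times U$.
\end{assum}

\begin{assum}\label{as:ctrl}
For all $x,y\in\Omega$, some trajectory in $\Omega$ goes from $x$ to $y$.
\end{assum}

Both assumptions are in force throughout. Section~\ref{sec:cases} shows how such sets $\Omega$ arise around controllable equilibria. After modifying $f$ far from $\Omega$, its derivatives of each order are bounded. Let $L\geqslant1$ be a Lipschitz constant of $f$.

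\subsection{Symbolic models and their Q-tables}
An \emph{alphabet} is a finite set $A\subset U$. It is \emph{$\mu$-dense} if every point of $U$ is within $\mu$ of it. A \emph{reward} is a function $g:\Omega\times A\to[-1,1]$ that is $1$-Lipschitz in the state. The return of a trajectory is $\sum_k\gamma^kg(x_k,u_k)$.

Let $\mathcal S$ be a finite partition of $\Omega$ into arbitrary sets, called cells. The successors $\Delta(s,a)$ are the cells that meet $f(s,a)$, and $a$ is \emph{enabled} at $s$ if $f(s,a)\subseteq\Omega$. A \emph{run} is a sequence with $s_{k+1}\in\Delta(s_k,a_k)$. Let $\overline g(s,a)$ and $\underline g(s,a)$ be the supremum and infimum of $g(\cdot,a)$ on $s$. For a compact operating region $X\subseteq\Omega$, define:
\begin{itemize}
\item $\overline q(s,a)$, the largest value of $\sum_k\gamma^k\overline g(s_k,a_k)$ over infinite runs that start with $(s,a)$ and whose cells all meet $X$;
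\item $\underline q(s,a)$, the largest value of $\sum_k\gamma^k\underline g(s_k,a_k)$ that a controller starting with $(s,a)$ and using only enabled inputs can guarantee against all choices of successors.
\end{itemize}
An empty maximum is $-\infty$. If $X=\Omega=\T^n$, these are the optimal tables of \cite{AS}, which solve
\begin{align*}
\overline q(s,a)&=\overline g(s,a)+\gamma\max_{s'\in\Delta(s,a)}\max_{a'}\overline q(s',a'),\\
\underline q(s,a)&=\underline g(s,a)+\gamma\min_{s'\in\Delta(s,a)}\max_{a'}\underline q(s',a').
\end{align*}
Otherwise the set $\Omega\setminus X$ is the margin that a quantized controller is given to respect the state constraint.

\subsection{Problem statement}

\begin{defn}
The partition $\mathcal S$ is \emph{$\eps$-precise} on $X$ for the alphabet $A$ if $\overline q\leqslant\underline q+\eps$ for every reward. The least size of such a partition is $N(\eps)$. The least size when all cells meeting $X$ must be cubes, of any side lengths, is $N_\square(\eps)$.
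\end{defn}

The problem is to find the growth of these numbers as $\eps\to0$. Every trajectory generates a run, so precision has the following consequence for each reward.

\smallskip
\noindent\textbf{(P)} \emph{If $x,y$ lie in one cell and an infinite $A$-trajectory in $X$ from $y$ has return $R$, then some $A$-trajectory in $\Omega$ from $x$ has return at least $R-\eps$.}
\smallskip

The lower bounds use only (P). For $X=\Omega$ they therefore apply to every state aggregation on whose cells all the optimal value functions vary by at most $\eps$.

\subsection{Solution strategy}
For $x\in\Omega$ and $v\in\R^n$, the \emph{worst-case exponent} is
\begin{equation}\label{eq:chi}
\chi(x,v)=\sup_{Y}\limsup_{k\to\infty}\frac1k\log\sup_w|f_w'(x)v|.
\end{equation}
Here $Y$ ranges over compact subsets of $\Omega$, and $w$ over the words in $U^k$ that keep $x$ in $Y$. Proposition~\ref{prop:flag} shows that, on nonzero vectors, $\chi(x,\cdot)$ takes values $\lambda_1>\dots>\lambda_p$ with multiplicities $n_1,\dots,n_p$, all independent of $x$. Listed with multiplicity, these are the $\chi_i$ in \eqref{eq:D}. Thus
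\[
D=\sum_{j=1}^pn_j\omega_j,\qquad \omega_j=\max\{1,\lambda_j/\beta\}.
\]

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:smooth} and \ref{as:ctrl}, for every $\delta>0$ there is a compact set $X_\delta\subseteq\Omega$ with the following property. For every compact $X$ with $X_\delta\subseteq X\subseteq\Omega$, there are $\mu,\eps_0>0$ such that, for every $\mu$-dense alphabet and every $\eps<\eps_0$,
\begin{gather}
\eps^{-D+\delta}\leqslant N(\eps)\leqslant\eps^{-D-\delta},\\
\eps^{-n\omega_1+\delta}\leqslant N_\square(\eps)\leqslant\eps^{-n\omega_1-\delta}.
\end{gather}
The last bound is achieved by a uniform grid.
\end{thm}

In particular, if $X=\Omega=\T^n$ and the alphabet becomes dense as $\eps\to0$, at any rate, then $N(\eps)=\eps^{-D+o(1)}$.

Section~\ref{sec:flag} shows that finitely many eventually periodic trajectories nearly realize all the exponents. Section~\ref{sec:upper} builds the cells. Section~\ref{sec:lower} designs rewards that force all states of a cell to stay together along those trajectories, and deduces that cells have small volume.

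\begin{rem}\label{rem:scope}
The partition is chosen before the reward. For a single known reward, the level sets of its value function already form an aggregation with $O(1/\eps)$ cells. Also, rewards may depend arbitrarily on the input. For a fixed $\mu$-dense alphabet this makes no difference: the rewards used below are then $1$-Lipschitz in the input as well once $\eps$ is small. No lower bound is claimed for that smaller class when the spacing of the alphabet shrinks as a power of $\eps$. \hfill$\diamond$
\end{rem}

\section{Worst-case exponents of a controllable system}\label{sec:flag}

A finite trajectory in $\Omega$ is \emph{regular} if the derivative of its final state, with respect to the input coordinates that are not at a bound of $U$, has rank $n$. This is an open condition. Since the Jacobians are invertible, a trajectory containing a regular piece is regular. By the implicit function theorem, a regular trajectory can be \emph{re-aimed}: nearby initial and final states are joined by nearby inputs, which depend smoothly on them.

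\begin{lem}\label{lem:reg}
(a) Any two states of $\Omega$ are joined by a regular trajectory.

(b) Every compact subset of $\Omega$ lies in a compact $Y\subseteq\Omega$ that is \emph{robustly invariant}: there are $\rho,\mu>0$ such that, for each $x\in Y$, every $\mu$-dense alphabet contains an input $a$ for which the ball of radius $\rho$ about $f(x,a)$ lies in $Y$.
\end{lem}

\begin{proof}
(a) Fix $x$. On each open face of each $U^k$, the words that keep $x$ in $\Omega$ form an open set, on which $w\mapsto f_w(x)$ is smooth. The countably many images cover $\Omega$. By Sard's theorem one of these maps has rank $n$ somewhere. This gives a regular trajectory from $x$, which can be extended to any state.

(b) Fix a closed ball $B\subset\Omega$. From any state, take a trajectory of length $t\geqslant1$ to the centre of $B$. Going backwards from $B_t=B$, choose closed balls $B_i\subset\Omega$ about its states with $f(B_i,u_i)\subset\operatorname{int}B_{i+1}$. Finitely many of the balls $B_0$ cover $B$ and the given compact set. Let $Y$ be the union of the corresponding chains of balls.
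\end{proof}

Fix $x_*\in\Omega$. A \emph{loop} is a word $c$ that takes $x_*$ to itself in $\Omega$, and $G_c=f_c'(x_*)$. A field of subspaces $W(x)$ is \emph{invariant} if $f_w'(x)W(x)=W(f_w(x))$ along all trajectories in $\Omega$. Two consequences of Lemma~\ref{lem:reg}(a) will be used.

\emph{Closing.} By re-aiming and compactness, the states of a compact set are joined to and from $x_*$ by trajectories of bounded length in a larger compact set. The Jacobians of these trajectories, and their inverses, are bounded.

\emph{Extension.} A subspace $W$ preserved by every $G_c$ extends to a smooth invariant field. Indeed, put $W(y)=f_w'(x_*)W$ for any $w$ leading from $x_*$ to $y$ in $\Omega$. Appending one fixed return word shows that this does not depend on $w$. Re-aiming lets $w$ depend smoothly on $y$ locally.

\begin{prop}\label{prop:flag}
There are real numbers $\lambda_1>\dots>\lambda_p$ and smooth invariant fields
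\[
\R^n=V_1(x)\supsetneq\dots\supsetneq V_{p+1}(x)=\{0\}
\]
such that $\chi(x,\cdot)=\lambda_j$ on $V_j(x)\setminus V_{j+1}(x)$. The numbers $n_j=\dim V_j-\dim V_{j+1}$ are constant. For each compact $Y\subseteq\Omega$ and $\theta>0$, all trajectories in $Y$ satisfy
\begin{equation}\label{eq:up}
|f_w'(x)v|\leqslant Ce^{(\lambda_j+\theta)|w|}|v|,\qquad v\in V_j(x).
\end{equation}
\end{prop}

\begin{proof}
For $v\neq0$, the exponent is at most $\log L$, and repeating a trajectory from $x$ to $x$ shows that it is not $-\infty$. By the triangle inequality, each set $\{v:\chi(x,v)\leqslant t\}$ is a subspace. Along a trajectory in $\Omega$,
\[
\chi(f_w(x),f_w'(x)v)\leqslant\chi(x,v),
\]
because $w$ can be put in front of any word. So $f_w'(x)$ maps the subspace at $x$ injectively into the one at $f_w(x)$. By Assumption~\ref{as:ctrl}, its dimension is the same at all states, and the maps are onto. This gives the invariant fields, which are smooth by extension. For \eqref{eq:up}, precede the trajectory by a bounded one from $x_*$ and apply \eqref{eq:chi} to a basis of $V_j(x_*)$.
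\end{proof}

The next lemma is the standard cone argument.

\begin{lem}\label{lem:cone}
Let $F_0,F_1,\dots$ be an eventually periodic sequence of invertible matrices. Let $P$ be the product over the initial part and $G$ the product over one period, of length $\tau$. Let $\Pi$ be the spectral projection of $G$ for the eigenvalues of modulus at least $e^{\alpha\tau}$. Given $\kappa,\theta>0$, there are $\rho,C$ such that, if $|\Pi Pv_0|\geqslant\kappa|v_0|$ and $v_{i+1}=\tilde F_iv_i$ with $\|\tilde F_i-F_i\|\leqslant\rho$, then
\[
|v_j|\geqslant C^{-1}e^{(\alpha-\theta)(j-i)}|v_i|\qquad(i\leqslant j).
\]
If $e^{\alpha\tau}$ is the spectral radius of $G$, then also $|v_j|\leqslant Ce^{(\alpha+\theta)j}|v_0|$.
\end{lem}

\begin{proof}
Choose a norm in which the least expansion of $G$ on the range of $\Pi$ exceeds both $e^{(\alpha-\theta)\tau}$ and the norm of $G$ on $\ker\Pi$. For large $R$ and small $\rho$, the vector obtained after the initial part lies in the cone $|v-\Pi v|\leqslant R|\Pi v|$. Every matrix close enough to $G$ preserves this cone and multiplies $|\Pi v|$ on it by at least $e^{(\alpha-\theta)\tau}$. The initial part and incomplete periods cost a constant. For the last claim, use a norm with $\|G\|<e^{(\alpha+\theta)\tau}$.
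\end{proof}

A \emph{lasso} is the trajectory from $x_*$ under a word $bccc\cdots$, where $b$ and $c$ are regular loops. One trajectory \emph{$\rho$-follows} another if their states and inputs are within $\rho$ at all times.

\begin{prop}\label{prop:lasso}
Suppose $\lambda_1>\beta$, and let $0<\delta<\beta$. There are finitely many lassos, each with $G_c$ of spectral radius greater than one, and $\rho>0$ with the following property. If the words $w^1,w^2,\dots$ make one state $x$ $\rho$-follow the respective lassos, then
\begin{equation}\label{eq:low}
\max_i|f'_{w^i|k}(x)v|\geqslant C^{-1}e^{(\lambda_j-\delta)k}\dist(v,V_{j+1}(x))
\end{equation}
for all $k$, all $v$, and all $j$ with $\lambda_j>\beta$.
\end{prop}

\begin{proof}
Fix such a $j$. Choose $\alpha\in(\lambda_j-\delta/2,\lambda_j)$, with $\alpha>\lambda_{j+1}$ if $j<p$. The loops act on $Q=\R^n/V_{j+1}(x_*)$. Let $Z=W/V_{j+1}(x_*)$ be a minimal nonzero subspace of $Q$ preserved by all of them.

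\emph{Claim: some regular loop $c$ has an eigenvalue of modulus at least $e^{\alpha|c|}$ on $Z$.} The restrictions of the $G_c$ to $Z$ span an algebra $\mathfrak A$ that acts irreducibly. The form $\operatorname{tr}(GG')$ is nondegenerate on $\mathfrak A$. Indeed, its kernel is an ideal of nilpotent matrices, hence a nilpotent ideal, and such an ideal annihilates an irreducible module. The regular loops already span $\mathfrak A$, as one sees by appending a fixed regular loop to every loop. Hence there are finitely many regular loops $b$ such that
\[
\|G_c|_Z\|\leqslant C\max_b|\operatorname{tr}(G_bG_c|_Z)|
\]
for every loop $c$.

If the claim fails, the right side is at most $Ce^{\alpha|c|}$. Extend $W$ to an invariant field. By closing, every trajectory of length $k$ in a given compact set induces on $W/V_{j+1}$ a map of norm at most $Ce^{\alpha k}$. By \eqref{eq:up}, the same bound holds on $V_{j+1}$. In orthonormal frames adapted to $V_{j+1}\subset W$, the Jacobians are block triangular. The off-diagonal block of their product is a sum of $k$ terms, each of norm at most $Ce^{\alpha k}$. Thus $\chi\leqslant\alpha<\lambda_j$ on $W$, which gives $W\subseteq V_{j+1}$. This contradiction proves the claim.

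Now let $v\in Q$ be a unit vector. The span of the vectors $G_bv$, over all loops $b$, contains a minimal subspace $Z$ as above. Take $c$ from the claim, and let $\Pi$ be the spectral projection of $G_c$ on $Q$ for moduli at least $e^{\alpha|c|}$. Since $\Pi Z\neq0$, some loop $b$ has $\Pi G_bv\neq0$. Replacing $b$ by $bc$ makes it regular. By compactness of the unit sphere, finitely many pairs $(b,c)$ give $\max|\Pi G_bv|\geqslant\kappa|v|$ on $Q$, for some $\kappa>0$.

The field $V_{j+1}$ is smooth and invariant. So, in local frames, the maps induced on $\R^n/V_{j+1}$ along a $\rho$-following trajectory are close to those along the lasso. Lemma~\ref{lem:cone} with $\theta=\delta/2$ gives \eqref{eq:low}. Finally, collect the lassos for the different $j$.
\end{proof}

\section{Symbolic models of optimal size}\label{sec:upper}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
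Let $X\subseteq\Omega$ be any compact set. Choose a robustly invariant $Y$ containing a neighbourhood of $X$, with its constant $\mu$, and a compact neighbourhood $Y'\subseteq\Omega$ of $Y$. A \emph{link} is a curve in $Y'$ made of at most $4n$ arcs, each tangent to some $V_j$ and of length at most $C\eps^{\omega_j+\delta}$.

\emph{The cells.} Cover $Y$ by finitely many compact sets, each having a neighbourhood with a smooth frame $e_1,\dots,e_n$ adapted to the fields. This means that $e_i\in V_{j(i)}$, where $j(i)$ takes the value $j$ exactly $n_j$ times. For $x\in Y$, flow successively along each $e_i$ for a time $|t_i|\leqslant\eps^{\omega_{j(i)}+\delta}$, and let $P(x)$ be the set of points reached. The map from the times to the endpoint is a local diffeomorphism, uniformly in $x$. Hence
\[
\vol P(x)\geqslant C^{-1}\eps^{D+n\delta}.
\]
Take a maximal disjoint family of the sets $P(x)$. It has at most $C\eps^{-D-n\delta}$ members. Assign each $y\in Y$ to a member that meets $P(y)$. This partitions $Y$ into \emph{fine} cells, and any two points of a fine cell are joined by a link.

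For $N_\square$, take instead as fine cells the cubes meeting $Y$ in a grid whose side is of order $\eps^{\omega_1+\delta}$. There are at most $C\eps^{-n\omega_1-n\delta}$ of them, and segments within them are links because $V_1=\R^n$. In both cases the rest of $\Omega$ is one more cell. For small $\eps$, robust invariance gives each fine cell an enabled input whose successors are all fine. Call such an input \emph{safe}.

\emph{Precision.} Let $k$ be the least integer with $H\gamma^k\leqslant\eps/4$. For $t\leqslant k$ we have $\eps\gamma^{-t}\leqslant C$, and so
\[
e^{\lambda_jt}\eps^{\omega_j}\leqslant(\eps\gamma^{-t})^{\omega_j}\leqslant C\eps\gamma^{-t}.
\]
By \eqref{eq:up} with $\theta=\beta\delta/2$, a link carried by the dynamics for $t\leqslant k$ steps within $Y'$ therefore has length at most $C\eps^{1+\delta/2}\gamma^{-t}$.

Let $(s_i,a_i)$ be an infinite run whose cells meet $X$. Choose $z_i\in s_i$ with $f(z_i,a_i)\in s_{i+1}$. Let $(s_i')$ be any run from $s_0$ with the same inputs. We show by induction on $i\leqslant k$ that $s_i'$ is fine, and that each of its points is joined to $z_i$ by at most $2i+1$ links, each carried for at most $i$ steps within $Y'$. Such a curve has length at most
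\begin{equation}\label{eq:length}
Ck\,\eps^{1+\delta/2}\gamma^{-i},
\end{equation}
which tends to zero uniformly in $i\leqslant k$.

The case $i=0$ is clear. Given the statement for $i<k$, apply $f(\cdot,a_i)$ to these curves. Their images are short and start in $s_{i+1}$, which meets $X$. So they lie in $Y$. Thus $a_i$ is enabled at $s_i'$ and $s_{i+1}'$ is fine. Take an image curve ending in $s'_{i+1}$ and add one link at each end. This completes the induction.

Consider the controller that plays $a_0,\dots,a_{k-1}$ and then safe inputs. By \eqref{eq:length}, its pessimistic return falls short of the optimistic return of $(s_i,a_i)$ by at most
\[
Ck^2\eps^{1+\delta/2}+2H\gamma^k\leqslant\eps
\]
for small $\eps$. Hence $\overline q\leqslant\underline q+\eps$ for every reward. Replacing $\delta$ by $\delta/(n+1)$ gives the stated bounds.
\end{proof}

\begin{rem}
Flows are used in place of coordinates because the $V_j$ need not be integrable. For
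$f=(2x_1+u_1,\;2x_2+u_2,\;4x_3+2u_1x_2+u_3)$,
the form $dx_3-x_1dx_2$ is multiplied by $4$ at each step. Its kernel is $V_2$, a contact distribution. \hfill$\diamond$
\end{rem}

\section{Why no discretization can do better}\label{sec:lower}

Let $X$ be robustly invariant with nonempty interior, let the alphabet be dense enough for this, and suppose that (P) holds. Take $x,y\in X$ in one cell, and put $\phi(z)=\min\{1,|z-x|\}$. For the function $\phi(z)-\gamma\phi(f(z,a))$, the return of any trajectory is the value of $\phi$ at its initial state. After division by $1+L$ this function is a reward, so for small $\eps$,
\begin{equation}\label{eq:diam}
|x-y|\leqslant(1+L)\eps .
\end{equation}
Thus at least $C^{-1}\eps^{-n}$ cells are needed. This proves both lower bounds when $\lambda_1\leqslant\beta$.

From now on $\lambda_1>\beta$ and $0<\delta<\min\{1,\beta\}$. Fix the lassos of Proposition~\ref{prop:lasso}. After decreasing $\rho$, let $X=X_\delta$ be a robustly invariant set containing their $2\rho$-neighbourhood. Property (P) for a larger region implies (P) for this one.

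\subsection{Trajectories without near returns}
A reward has no access to time. To test a trajectory, it must be able to tell its states apart. The next lemma provides such trajectories with an alphabet whose density does not depend on $\eps$. Put
\[
\sigma=\eps^{\delta/2},\qquad k_1=\lceil\beta^{-1}\log(1/\eps)\rceil .
\]

\begin{lem}\label{lem:sep}
There are an integer $\ell$, a number $\mu>0$ and a cube $E$ with the following property. Let $A$ be $\mu$-dense, let $\eps$ be small, and put $K=(\ell+1)(k_1+1)$. There is $E'\subseteq E$ with $\vol E'\geqslant\frac12\vol E$ such that, from every $x\in E'$, each lasso is $\rho$-followed by an $A$-trajectory satisfying, for $0\leqslant i<j\leqslant K$,
\begin{equation}\label{eq:sep}
|x_i-x_j|\geqslant\sigma,\quad\text{or}\quad x_i=x_j\text{ and }j-i\leqslant\ell .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: an expanding direction.} For each lasso let $e^{\alpha|c|}>1$ be the spectral radius of $G_c$ on $\R^n$, and let $\Pi$ be the corresponding spectral projection. Choose one direction $\nu$ with $\Pi G_b\nu\neq0$ for all lassos.

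Consider two trajectories with the same inputs that $\rho$-follow a lasso, and whose initial difference $d_0$ is parallel to $\nu$. Their differences $d_i$ evolve by averages of Jacobians close to those of the lasso. For small $\rho$, Lemma~\ref{lem:cone} with $\theta=\alpha/2$ gives an $\ell$, common to all lassos, such that
\begin{equation}\label{eq:double}
|d_j|\geqslant2|d_i|\qquad\text{if }j-i>\ell .
\end{equation}
Now set $\theta=\beta\delta/(8(\ell+1))$. After decreasing $\rho$ again, the same lemma gives
\begin{equation}\label{eq:chord}
C^{-1}e^{(\alpha-\theta)j}|d_0|\leqslant|d_j|\leqslant Ce^{(\alpha+\theta)j}|d_0| .
\end{equation}

\emph{Step 2: short returns.} Call a window $(z,w)\in\Omega\times U^t$, $1\leqslant t\leqslant\ell$, \emph{clean} if it is not on the boundary of the closed set $\{f_w(z)=z\}$ in $\Omega\times U^t$. Clean windows form an open dense set.

Regard each lasso as a tail $b$ followed by a repeated cycle $c^R$, with $R\geqslant\ell+3$. Consider families of trajectories with these tail lengths and periods, close to the lassos and with a common initial state. In such a family, any small change of one window extends to a small change of the family:
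\begin{itemize}
\item If the window lies in the cycle, some copy of $c$ is disjoint from it. Propagate the change forwards, and backwards by local inverses, up to that copy. Re-aim that copy and then the tail.
\item If the window starts in the tail, propagate the change backwards to time zero and forwards to the last copy of $c$ in the cycle. Re-aim that copy to close the cycle, and re-aim the other tails from the new initial state.
\end{itemize}
There are finitely many distinct windows. Successive small changes therefore give \emph{reference} trajectories that $\rho/2$-follow the lassos, start at one state, and have only clean windows. Consequently there is $\rho'\in(0,\rho/2)$ such that a trajectory $\rho'$-following a reference has $x_i=x_j$ or $|x_i-x_j|\geqslant\rho'$ whenever $j-i\leqslant\ell$.

\emph{Step 3: following with an alphabet.} Call the tail and the copies of $c$ in a reference its \emph{blocks}. They are regular and of finitely many types. Re-aiming and then rounding the inputs gives $\rho_1,\rho_2,\mu>0$ with the following property. If $z$ is within $\rho_1$ of the start of a block, one word over $A$ makes all states within $\rho_2$ of $z$ $\rho'$-follow the block and end within $\rho_1$ of its end.

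Let $E$ be a cube within $\rho_1$ of the common initial state, with an edge parallel to $\nu$. Fix a reference and a maximal segment of $E$ parallel to $\nu$. At each time $t$ at which a block starts, divide the segment into equal dyadic intervals whose length is within a factor two of $C_1^{-1}e^{-(\alpha+\theta)t}$, with $C_1$ a large constant. These divisions are nested. Inductively, the points of one interval have received the same inputs before time $t$. By \eqref{eq:chord}, their states at time $t$ are within $\rho_2$ of each other. So they can all be given the same word for the next block. This defines a $\rho'$-following $A$-trajectory from every point of $E$.

\emph{Step 4: long returns.} Fix $i<j\leqslant K$ with $j-i>\ell$, and an interval of the division used to choose the input at time $j-1$. If two of its points both satisfy $|x_i-x_j|<\sigma$, then $|d_j-d_i|<2\sigma$. By \eqref{eq:double}, $|d_j|<4\sigma$, and by \eqref{eq:chord}, $|d_0|\leqslant C\sigma e^{-(\alpha-\theta)j}$. Such points therefore fill a fraction at most $C\sigma e^{2\theta K}\leqslant C\eps^{\delta/4}$ of the interval.

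Summing over $i$, $j$ and the references removes a fraction at most $CK^2\eps^{\delta/4}$ of each segment. For small $\eps$ this is below $1/2$, and $\sigma\leqslant\rho'$. Let $E'$ be what remains, and apply Fubini's theorem to any measurable set containing it.
\end{proof}

\subsection{A reward that detects separation}

\begin{lem}\label{lem:reward}
Let $x\in E'$, let $w$ be one of its words from Lemma~\ref{lem:sep}, and let $y\in X$ lie in the cell of $x$. For small $\eps$,
\begin{equation}\label{eq:together}
|f_{w|i}(y)-f_{w|i}(x)|\leqslant3H\eps\gamma^{-i}\quad\text{if }\gamma^i\geqslant\eps^{1-\delta}.
\end{equation}
\end{lem}

\begin{proof}
Write $x_t,y_t$ for the two trajectories and $u_t$ for the inputs. Fix $i$ and put $r=\min\{\sigma/(2L),|y_i-x_i|\}$. We may assume $r>0$. Let $\Gamma=\{x_0,\dots,x_K\}$. Say that $a$ is \emph{recorded} at $z\in\Gamma$ if $(z,a)=(x_t,u_t)$ for some $t\leqslant K$. Let $\Gamma_a$ be the set of points of $\Gamma$ at which $a$ is not recorded, and define
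\begin{align*}
g(z,a)={}&\min\{r,\dist(z,\Gamma)\}\\
&-H\max\{0,\,r-\dist(z,\Gamma_a)\}.
\end{align*}
This function pays for being off $\Gamma$, but charges for leaving it on purpose. It is at most $r$, and $g/(H+1)$ is a reward.

\emph{From $x$, every return is at most $H\eps$.} A recorded input at a point of $\Gamma$ earns zero. By \eqref{eq:sep}, the largest index of the current point is at most $\ell$ initially, and a recorded input raises it by at most $\ell+1$. So recorded inputs cannot leave $\Gamma$ during the first $k_1$ steps. If the first unrecorded input occurs in that period, it earns $-Hr$, while all later rewards are worth at most $\gamma Hr$ at that time. The return is then negative. Otherwise it is at most $Hr\gamma^{k_1}\leqslant H\eps$.

\emph{From $y$, some trajectory in $X$ has return at least $\gamma^ir$.} Let $t\leqslant i$ be the first time with $|y_t-x_t|\geqslant r$, and follow $w$ until time $t$. Distinct points of $\Gamma$ are at least $\sigma\geqslant2r$ apart, so the rewards before time $t$ are nonnegative. By \eqref{eq:diam},
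\[
|y_t-x_t|\leqslant\max\{(1+L)\eps,Lr\}\leqslant\sigma/2 .
\]
Hence $\dist(y_t,\Gamma)\geqslant r$, and any input at time $t$ earns $r$. From time $t$ on, play $u_j$ whenever the state is at distance less than $r$ from some $x_j\in\Gamma$. This leads to within $Lr$ of $x_{j+1}$, hence into $X$. At other states play an input that stays in $X$. All these rewards are nonnegative.

Property (P) now gives $\gamma^ir\leqslant H\eps+(H+1)\eps\leqslant3H\eps$. Since $3H\eps\gamma^{-i}\leqslant3H\eps^\delta<\sigma/(2L)$ for small $\eps$, this is \eqref{eq:together}.
\end{proof}

The function $g$ changes by at most $H\sigma$ when only the input changes, which justifies Remark~\ref{rem:scope}.

\subsection{The volume of a cell}
It remains to pass from \eqref{eq:low}, which concerns derivatives, to cells of arbitrary shape. A direct linearization does not suffice, because a cell may be long, thin, curved and disconnected. Moreover, different points of one cell use different words. The following lemma deals with both difficulties, and uses only the smoothness of $f$.

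\begin{lem}\label{lem:vol}
Fix $\delta\in(0,1)$ and $C_0$, and let $\eps$ be small. Let $S$ be any set of states. Let $\mathcal W$ be any nonempty set of words, closed under taking prefixes, such that
\[
\gamma^{|w|}\geqslant\eps^{1-\delta},\qquad\diam f_w(S)\leqslant C_0\eps\gamma^{-|w|}\quad(w\in\mathcal W).
\]
Let $B(x)$ be the unit ball of the norm
\[
\|v\|_x=\sup_{w\in\mathcal W}\gamma^{|w|}|f_w'(x)v| .
\]
Then, with $C$ independent of $S$ and $\mathcal W$,
\begin{equation}\label{eq:vol}
\vol S\leqslant C\eps^n\sup_{x\in S}\vol B(x).
\end{equation}
If $S$ is a cube of side $h$, then $h\|v\|_x\leqslant C\eps|v|$ for $x\in S$.
\end{lem}

\begin{proof}
\emph{Step 1: polynomials of bounded degree.} By Fa\`a di Bruno's formula and induction, the derivatives of order $r\geqslant1$ of $f_w$ are bounded by $C_r(2L)^{r|w|}$. Cut $w\in\mathcal W$ into pieces of length at most $\delta\log(1/\eps)/(2\log2L)$. Since $|w|\leqslant\beta^{-1}\log(1/\eps)$, a bounded number $R$ of pieces suffices. The map of each piece has derivatives of order $r$ bounded by $C_r\eps^{-r\delta/2}$.

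Fix $x_0\in S$. Replace the map of each piece by its Taylor polynomial of degree $r-1$, taken at the state of the trajectory of $x_0$ where the piece starts. On the ball of radius $2C_0\eps^\delta$ about that state, the error is at most $C\eps^{r\delta/2}$ in value and $C\eps^{r\delta/2-\delta}$ in derivative. At that time, the image of $S$ lies in the ball of half this radius. The first two derivatives of each piece are at most $C\eps^{-\delta}$.

For large $r$, induction over the pieces shows that the approximate trajectories from $S$ stay in these balls. It also shows that the composition $P_w$ of the Taylor polynomials approximates $f_w$ and $f_w'$ on $S$ within $C\eps^{r\delta/2-(2R+1)\delta}$. Fix $r$ so that this is at most $\eps$. The degree of $P_w$ is then at most $d=r^R$, which is independent of $\eps$, $S$ and $w$. For the empty word, $P_w$ is the identity.

\emph{Step 2: boundedly many polynomials.} Let $\Psi$ be the set of coordinates of the maps $\gamma^{|w|}(P_w-P_w(x_0))$, $w\in\mathcal W$. All $\psi\in\Psi$ satisfy $|\psi|\leqslant C\eps$ on $S$. Since the empty word is included and the derivative errors are at most $\eps$, the norm $\|v\|_x$ is comparable to $\sup_{\psi\in\Psi}|\nabla\psi(x)\cdot v|$ for $x\in S$.

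For fixed $\eps$, the set $\Psi$ is bounded, and it spans a space of dimension $q\leqslant\binom{n+d}{n}$. Choose a basis $\psi_1,\dots,\psi_q\in\Psi$ of that space whose determinant, in absolute value, is at least half the supremum. By Cramer's rule, each element of $\Psi$ is a combination of them with coefficients in $[-2,2]$. Hence
\begin{equation}\label{eq:span}
\|v\|_x\leqslant C\max_{i\leqslant q}|\nabla\psi_i(x)\cdot v|\qquad(x\in S).
\end{equation}

\emph{Step 3: B\'ezout's theorem.} For $x\in S$, choose a set $I$ of $n$ indices maximizing $|\det\psi_I'(x)|$, where $\psi_I=(\psi_i)_{i\in I}$. By Cramer's rule again, \eqref{eq:span} holds with the maximum restricted to $I$. Thus $B(x)$ contains a parallelepiped of volume $C^{-1}|\det\psi_I'(x)|^{-1}$. With $\upsilon=\sup_S\vol B(x)$, the set $S$ is therefore covered by the boundedly many sets
\[
\{x:\ |\psi_I(x)|\leqslant C\eps,\ \ |\det\psi_I'(x)|\geqslant(C\upsilon)^{-1}\}.
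\]
Each value of $\psi_I$ has at most $d^n$ preimages with nonzero Jacobian determinant. By the area formula, each of these sets has volume at most $C\eps^n\upsilon$. This proves \eqref{eq:vol}.

On a cube of side $h$, Markov's inequality for polynomials gives $|\nabla\psi_i|\leqslant C\eps/h$. The last claim follows from \eqref{eq:span}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let
\[
k=\lfloor(1-\delta)\beta^{-1}\log(1/\eps)\rfloor .
\]
For a cell $s$ meeting $E'$, put $S=s\cap E'$. Let $\mathcal W$ consist of the prefixes of length at most $k$ of all the words that Lemma~\ref{lem:sep} assigns to points of $S$. By Lemma~\ref{lem:reward}, the hypotheses of Lemma~\ref{lem:vol} hold with $C_0=6H$.

If $x\in S$ and $v\in B(x)$, then $|v|\leqslant1$, and \eqref{eq:low} gives
\[
\dist(v,V_{j+1}(x))\leqslant Ce^{-(\lambda_j-\beta-\delta)k}\qquad(\lambda_j>\beta).
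\]
Use orthonormal coordinates adapted to the subspaces $V_j(x)$. Then \eqref{eq:vol} yields
\begin{align*}
\vol(s\cap E')&\leqslant C\eps^n\exp\Big(-k\sum_{\lambda_j>\beta}n_j(\lambda_j-\beta-\delta)\Big)\\
&\leqslant C\eps^{D-C_2\delta},
\end{align*}
where $C_2$ depends only on $n$, $\beta$ and $\lambda_1$. The cells cover $E'$, and $\vol E'\geqslant\frac12\vol E$. Hence $N(\eps)\geqslant C^{-1}\eps^{-D+C_2\delta}$.

Now let $s$ be a cube meeting $E'$. It is connected, and $X$ contains the $\rho$-neighbourhood of $E'$, so \eqref{eq:diam} shows that $s\subseteq X$. Lemmas~\ref{lem:reward} and \ref{lem:vol} thus apply to $S=s$, with the words of one point of $s\cap E'$. By \eqref{eq:low} with $j=1$, the side of $s$ is at most
\[
C\eps e^{-(\lambda_1-\beta-\delta)k}\leqslant C\eps^{\omega_1-C_2\delta}.
\]
Hence $N_\square(\eps)\geqslant C^{-1}\eps^{-n\omega_1+nC_2\delta}$. Starting from a smaller $\delta$ completes the proof.
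\end{proof}

\section{When is the uniform grid optimal?}

The two exponents in Theorem~\ref{thm:main} agree exactly when $p=1$ or $\lambda_1\leqslant\beta$. If $p>1$, then $V_2$ is a nontrivial invariant field. Such a field is easily destroyed.

\begin{thm}\label{thm:generic}
Among the systems on $\Omega=\T^n$ satisfying Assumptions \ref{as:smooth} and \ref{as:ctrl}, those with $p=1$ contain a $C^1$-open and $C^\infty$-dense subset. For these systems $D=n\max\{1,\lambda_1/\beta\}$ for every $\gamma$, so the uniform grid has the optimal exponent.
\end{thm}

\begin{proof}
A regular trajectory can be re-aimed after a $C^1$-small change of $f$. By Lemma~\ref{lem:reg}(a) and compactness of $\T^n\times\T^n$, the assumptions are therefore $C^1$-open.

Consider the systems for which the matrices $G_c$ span all $n\times n$ matrices. They have $p=1$, because $V_2(x_*)$ is a proper subspace preserved by every $G_c$. The condition is open, since the spanning loops can be taken regular and then re-aimed.

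For density, suppose that fewer than $n^2$ loops with independent matrices have been found. Choose a state $y\neq x_*$ on none of them. A shortest trajectory from $x_*$ to $y$, followed by a shortest one back, is a loop $c$ that visits $y$ exactly once. Add to $f$ the term $\zeta(x)T(x-y)$, where $T$ is a small matrix. Here the smooth cutoff $\zeta$ equals one near $y$ and vanishes near the other states of all these loops. The loops persist and the earlier matrices are unchanged, while $G_c$ ranges over an open set as $T$ varies. So $G_c$ can be made independent of the earlier matrices. After at most $n^2$ arbitrarily small changes, the loops span.
\end{proof}

\section{Case study}\label{sec:cases}

Let $x_*$ be an equilibrium for an input in the interior of $U$, with controllable linearization. Let $O\ni x_*$ be a bounded open set on which $\partial_xf$ is invertible. Take for $\Omega$ the set of states lying on trajectories in $O$ from $x_*$ to $x_*$. Then Assumption~\ref{as:ctrl} holds. The set $\Omega$ contains a neighbourhood of $x_*$, because staying at $x_*$ for $n$ steps is regular. It is open, because the maps $f_w$ along its trajectories are local diffeomorphisms.

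\subsection{Linear systems}
Let $f=Fx+Bu$, with $(F,B)$ controllable, $F$ invertible and $0\in\operatorname{int}U$. Then $f_w'=F^{|w|}$, so
\[
D=\sum_{z}\max\Big\{1,\frac{\log|z|}{\log(1/\gamma)}\Big\},
\]
where $z$ runs over the eigenvalues of $F$ with multiplicity. With a single unstable mode of exponent $\lambda>\beta$, the optimal exponent is $n-1+\lambda/\beta$, whereas cubes require $n\lambda/\beta$.

\subsection{Mountain car}
The equations used in \cite{AS} are
\[
f(x,u)=\big(x_1+x_2,\ x_2-0.0025\cos3x_1+0.001u\big),
\]
with $u\in[-1,1]$. Their Jacobian is invertible:
\[
\partial_xf=\begin{pmatrix}1&1\\0.0075\sin3x_1&1\end{pmatrix}.
\]

\begin{prop}
On every $\Omega$ satisfying Assumption~\ref{as:ctrl}, this system has $p=1$.
\end{prop}

\begin{proof}
Otherwise there is a smooth line field $V$ with
\[
V(f(x,u))=\partial_xf(x)\,V(x)
\]
for all transitions in $\Omega$. Every state of $\Omega$ has a predecessor and a successor in $\Omega$. The right side does not depend on $u$, so $\partial_2V=0$ on $\Omega$. The right side then does not depend locally on $x_2$, so $(\partial_1+\partial_2)V=0$. Hence $V$ is locally constant.

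If $V(x)$ is spanned by $(v_1,v_2)$, the direction of
\[
(v_1+v_2,\ 0.0075\,v_1\sin3x_1+v_2)
\]
must therefore be locally constant in $x_1$. This forces $v_1=0$ or $v_1+v_2=0$, at every state. But the Jacobian maps the line of $(1,-1)$ to that of $(0,1)$, and the latter to that of $(1,1)$. This is a contradiction.
\end{proof}

The hilltop $(\pi/6,0)$ is an equilibrium with controllable linearization and eigenvalues $1\pm\sqrt{0.0075}$. For $\gamma=0.99$, the discount factor of the first experiment in \cite{AS}, any such $\Omega$ containing the hilltop has
\[
D=2\lambda_1/\beta\geqslant\frac{2\log(1+\sqrt{0.0075})}{\log(1/0.99)}>16.5 .
\]
The linearization at the hilltop has $D<9.3$. The nonlinearity thus removes the whole advantage of elongated cells in the exponent, however small $\Omega$ is. These exponents concern models that serve all rewards with a fine alphabet. They do not conflict with the success of coarse grids on the particular task of \cite{AS}.

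\section{Conclusion}
For smooth controllable systems with invertible Jacobian, the size exponent of a reward-independent symbolic model is given by \eqref{eq:D}, in the limit of fine alphabets and large compact operating regions. Cells elongated along the invariant fields of slow growth attain it. When there is no such field, which is the generic case on the torus, the uniform grid attains it. The exponent for a prescribed coarse alphabet, and for systems that are not controllable, is not determined here.

\end{document}
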